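\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A Center Law for Strategic Monte Carlo Optimization\\ on Oscillating Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strategic Monte Carlo Optimization (SMCO), due to Chen, Chen, Gao, Yan and Zhang, searches a box by averaging draws from two arms per coordinate, chosen by the sign of a finite difference of the objective. We study its iterates with the uniform arm noise used in practice and no stopping rule. We construct one explicit cosine series, H\"older continuous of any prescribed order below one, with the following property. If any positive multiple of it is added, in each coordinate, to any locally Lipschitz objective, then the iterates converge almost surely to the \emph{center of the box}. This holds for every box, starting point and initial iteration index. A perturbation with this property exists with modulus of continuity $\varpi$ if and only if $\varpi(h)/h\to\infty$ as $h\downarrow0$. For a single cosine that is much steeper than the objective, we prove a finite-sample version with exponentially small exceptional probability. It shows that the ``boosted'' initial index in the known multi-start guarantee has the optimal order: on an analytic example, lowering it by a constant factor makes the necessary number of starts exponential in the inverse basin width. The results concern the iterates, not variants that return the best point visited.
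\\ \\
\textbf{Keywords:} Strategic law of large numbers, two-armed sampling, center bias, Weierstrass function, multi-start, homogenization
\end{abstract}

\section{Introduction}

Objectives in global optimization often consist of a slow trend and a fast ripple, and a useful method must see the first through the second. Consider the problem
\begin{equation}\label{opt}
\max_{x\in\Gamma}f(x),\qquad \Gamma=\prod_{j=1}^d[c_j-r_j,\,c_j+r_j],
\end{equation}
where $f$ is continuous and $c=(c_1,\dots,c_d)$ is the center of the box.

Chen et al.\ \cite{CCGYZ} recast \eqref{opt} as a sampling problem. Each coordinate has two arms whose means are the endpoints of its interval. Their Strategic Law of Large Numbers says that suitable choices of arms steer the sample mean to the global maximum. Their practical algorithm, SMCO, chooses the arm from the sign of a partial derivative or of a shrinking finite difference. For continuously differentiable $f$ with coordinate-wise monotonicity properties, they prove local convergence. They obtain global convergence from many starting points when the iteration counter is ``boosted'' to a large initial value. Their experiments on rugged and non-differentiable functions suggest that much more could be true, and they ask for theory that accounts for this performance.

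We show that there is a sharp obstruction to such an extension. A ripple of arbitrarily small height can make the strategy pull the two arms equally often, whatever the trend. The sample mean then has the limit that the classical law of large numbers gives for fair coin tosses, namely $c$. Our results, all for uniform arm noise, are as follows.

Theorem \ref{thm-center} concerns the finite-difference rule. Fix $\alpha\in(0,1)$, any locally Lipschitz $F$ and any $\varepsilon>0$, and let
\begin{equation}\label{factorial}
f(x)=F(x)+\varepsilon\sum_{j=1}^d\sum_{k\ge1}(k!)^{-\alpha}\cos(2\pi k!\,x_j).
\end{equation}
Then the iterates converge almost surely to $c$, from every starting point and with every boost. The same $f$ works for all boxes, so the limit moves when the user moves the box. Theorem \ref{thm-threshold} shows that such a perturbation exists with a given modulus of continuity exactly when that modulus is not Lipschitz.

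Theorem \ref{thm-smooth} gives a finite-sample center law for one steep cosine, under either the gradient rule or the finite-difference rule. From it we deduce that the boost in \cite[Theorem 2.5]{CCGYZ} cannot be lowered by more than a constant factor without an exponential cost in starting points (Theorem \ref{thm-boost}). Finally, for a Baire-typical continuous objective, the values along the finite-difference iterates almost surely fail to converge to the maximum (Theorem \ref{thm-generic}).

While a step spans many wavelengths, it is easy to see that the signs are nearly fair. The difficulty is that the steps shrink. When a step is comparable to a wavelength, the signs are strongly dependent, and this stage lasts long enough to move the sample mean by a constant distance. For \eqref{factorial} it recurs infinitely often. Most of our work goes into showing that the mean stays near $c$ during these stages and between them.

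\medskip
\noindent{\bf Related Literature:}

(i) {\bf Multiscale objectives:} The closest analysis we know is that of Kong and Tao \cite{KT}, whose splitting into a trend and a ripple we share. For gradient descent with a large fixed step, they show that the ripple acts like additive noise. For strongly convex trends, and under further conditions, the resulting law is close to a Gibbs law of the trend. In SMCO only signs are used and the step passes through every scale, and we find that the trend disappears from the limit. The interplay of step size, wavelength and pinning is also studied for implicit gradient schemes by Ansini, Braides and Zimmer \cite{ABZ}.

(ii) {\bf Center bias:} Kononova et al.\ \cite{K15,K20} study the preference of search heuristics for parts of the domain, mainly by running them on an objective with independent random values. Kudela \cite{Kudela} documents center bias with shifted benchmarks. Chen et al.\ themselves asymmetrize their main test domains because centered optima can favor some methods. We know of no earlier proof of center bias for SMCO. The bias proved here is an almost sure limit for a fixed deterministic objective with an arbitrary trend.

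(iii) {\bf Counterexamples and methods:} Daniilidis and Drusvyatskiy \cite{DD} and R\'ios-Zertuche \cite{RZ} construct Lipschitz functions on which subgradient dynamics behave badly. Our example concerns a different method, and one perturbation serves for all trends and all starting points. The proofs use the Poisson equation technique of stochastic approximation \cite{BMP} and a change of variables from classical averaging theory \cite{SVM}.

\medskip
\noindent{\bf Outline of the rest of the paper:}

Section \ref{sec-theory} defines the algorithm and states the general results. Section \ref{sec-test} applies them to three families of test functions, and Section \ref{sec-end} concludes. All proofs are in the Appendix.

\section{Theory and Algorithms}\label{sec-theory}

\subsection{The SMCO Recursion}

Fix $\delta\in(0,1)$, and let $\xi_{n,j}$ be independent and uniform on $[-\delta,\delta]$. A run has an initial index $n_0\ge1$ and a starting point $x_{n_0}\in\R^d$. For $n>n_0$ and $1\le j\le d$,
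\begin{equation}\label{smco}
x_{n,j}=\frac{n-1}{n}\,x_{n-1,j}+\frac1n\big(c_j+r_j(s_{n,j}+\xi_{n,j})\big),
\end{equation}
where $s_{n,j}\in\{-1,1\}$ selects the arm. With $\sgn 0=1$ and $e_j$ the $j$th unit vector, the two rules are
\begin{align}
\text{difference rule:}\quad&s_{n,j}=\sgn\Big(f\big(x_{n-1}+\tfrac{2r_j}{n}e_j\big)-f\big(x_{n-1}-\tfrac{2r_j}{n}e_j\big)\Big),\label{rule-d}\\
\text{gradient rule:}\quad&s_{n,j}=\sgn\partial_{x_j}f(x_{n-1}).\label{rule-g}
\end{align}
Rule \eqref{rule-g} is Algorithm 1 of \cite{CCGYZ}. Rule \eqref{rule-d} is the implementation in their Appendix B, whose default noise corresponds to $\delta=0.1$. After its first update, an unboosted run has the form \eqref{smco} with $n_0=1$. A boosted run has a larger $n_0$, and the boosted counter is also used in \eqref{rule-d}. As in the theorems of \cite{CCGYZ}, the run is not stopped. Random starting points independent of the noise are covered by conditioning. We write $\|x\|_\Gamma=\max_j|x_j|/r_j$.

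\subsection{The Center Law}

For positive $a_k,\omega_k$ and real $\theta_k$, put
\begin{equation}\label{W}
W(y)=\sum_{k\ge1}a_k\cos\big(2\pi(\omega_ky+\theta_k)\big),\qquad \lambda_k=a_k\omega_k,\qquad\rho_k=\frac{\lambda_k}{\lambda_{k-1}}.
\end{equation}
For $B\ge100$, call $W$ \emph{$B$-separated} if $\rho_k^2/\omega_k\to0$ and, for all large $k$,
\begin{equation}\label{sep}
\rho_k\ge B,\qquad a_{k+1}\le a_k(\log\rho_k)^{-3}.
\end{equation}
Thus each term is much lower, but much steeper, than the one before it.

\begin{Thm}[\textbf{Center Law}]\label{thm-center}
For every $\beta>0$ there is $B=B(\beta,\delta)$ with the following property. Let $W$ be $B$-separated, let $F:\R^d\to\R$ be locally Lipschitz, let $\varepsilon>0$, and set
\begin{equation}\label{fW}
f(x)=F(x)+\varepsilon\sum_{j=1}^dW(x_j).
\end{equation}
Then for every box $\Gamma$, every $n_0$ and every starting point, the difference rule gives
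\[
\limsup_{n\to\infty}\|x_n-c\|_\Gamma\le\beta\quad\text{almost surely}.
\]
In particular, if $W$ is $100$-separated and $\rho_k\to\infty$, then $x_n\to c$ almost surely.
\end{Thm}

\begin{remark}
The trend $F$ need not be separable, and neither $F$ nor $W$ needs any symmetry about $c$. Since the conclusion is almost sure, it holds simultaneously for any countable family of restarts.
\end{remark}

\subsection{The Lipschitz Threshold}

A \emph{modulus} is a nondecreasing function $\varpi:(0,\infty)\to[0,\infty)$ such that $\varpi(h)/h$ is nonincreasing. A function $g$ has modulus $\varpi$ if $|g(x+he_j)-g(x)|\le\varpi(h)$ for all $x$, $j$ and $h>0$. The next elementary bound describes how long SMCO is sure to follow a well-behaved trend.

\begin{Thm}[\textbf{Tracking the Trend}]\label{thm-track}
Let $\Gamma=[-1,1]^d$, $\|x^*\|_\infty\le1-\delta$ and $\mu>0$. Let $F\in C^1(\R^d)$ satisfy $(x_j^*-x_j)\partial_{x_j}F(x)\ge\mu(x_j^*-x_j)^2$ for all $x$ and $j$, and let $g$ have modulus $\varpi$. Under the difference rule for $f=F+g$, every run satisfies
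\[
\|x_n-x^*\|_\infty\le\max\left\{\frac{n_0}{n}\|x_{n_0}-x^*\|_\infty,\ \frac4n+\frac{n\,\varpi(4/n)}{4\mu}\right\},\qquad n\ge n_0.
\]
\end{Thm}

\begin{Thm}[\textbf{Sharp Threshold}]\label{thm-threshold}
For a modulus $\varpi$, the following are equivalent.
\begin{itemize}
\item[(a)] $\varpi(h)/h\to\infty$ as $h\downarrow0$.
\item[(b)] There is a continuous $W:\R\to\R$ with modulus $\varpi$ such that the difference rule applied to \eqref{fW} gives $x_n\to c$ almost surely, for every locally Lipschitz $F$, every $\varepsilon>0$, every box, every $n_0$ and every starting point.
\end{itemize}
\end{Thm}

\begin{remark}\label{rem-lose}
Take \eqref{factorial} with $F$ as in Theorem \ref{thm-track} and $x^*\ne0$. Fix the start and $n_0$, and let $\varepsilon$ be small. The perturbation has a constant modulus of order $\varepsilon$, so at time $n=\lceil\varepsilon^{-1/2}\rceil$ the iterate is within $O(\sqrt\varepsilon)$ of $x^*$. Yet $x_n\to0$. SMCO therefore first locates the maximizer of the trend and then abandons it. Keeping the best point visited, as the variants SMCO-R and SMCO-BR of \cite{CCGYZ} do, changes the answer by a constant amount in this example.
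\end{remark}

\subsection{A Single Steep Ripple}

\begin{Thm}[\textbf{Finite-Sample Center Law}]\label{thm-smooth}
There is $C=C(\delta)\ge1$ with the following property. Let $\Gamma=[-1,1]^d$, let $F$ be $L$-Lipschitz in each coordinate on $[-4,4]^d$, and let
\[
f(x)=F(x)+a\sum_{j=1}^d\cos\big(2\pi(\omega x_j+\theta_j)\big),\qquad a,\omega>0.
\]
Use the difference rule or, if $F$ is $C^1$, the gradient rule. If
\begin{equation}\label{gamma}
C\max\left\{\sqrt{\frac{L}{a\omega}},\ \frac1{\sqrt\omega},\ \frac{n_0}{\omega}\right\}\le\gamma\le\frac12,
\end{equation}
then for every starting point in $[-3,3]^d$,
\[
P\Big(\sup_{n\ge\omega}\|x_n\|_\infty>C\gamma\log(1/\gamma)\Big)\le8d\,e^{-\gamma^2\omega}.
\]
\end{Thm}

The height $a$ enters only through the slope $a\omega$, so the ripple can be uniformly as small as we please.

\section{Test Functions}\label{sec-test}

\subsection{Weierstrass-Type Functions}

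Fix $\alpha\in(0,1)$. The series in \eqref{factorial} has $\rho_k=k^{1-\alpha}$ and $a_{k+1}/a_k=(k+1)^{-\alpha}$, so it is $B$-separated for every $B$. It is $\alpha$-H\"older, because
\[
\sum_k\min\{2(k!)^{-\alpha},\,2\pi(k!)^{1-\alpha}h\}=O(h^\alpha).
\]
Taking $\theta_k=1/2$ reverses its sign. Hence, when the difference rule is used to \emph{maximize}
\[
f(x)=\|x\|_2^2-\varepsilon\sum_{j=1}^d\sum_{k\ge1}(k!)^{-\alpha}\cos(2\pi k!\,x_j)
\]
over $[-1,1]^d$, every run converges almost surely to the unique global \emph{minimizer}.

The classical Weierstrass function $\sum_kb^{-\alpha k}\cos(2\pi b^ky)$ has $\rho_k=b^{1-\alpha}$ and $a_{k+1}/a_k=b^{-\alpha}$. For it, Theorem \ref{thm-center} gives $\limsup_n\|x_n-c\|_\Gamma\le\beta$ almost surely whenever $b\ge b_0(\alpha,\beta,\delta)$.

\subsection{Rastrigin-Type Functions and the Boosted Index}

Let $\Gamma=[-1,1]^d$, $\kappa=(1-\delta)/2$, and
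\[
f_\omega(x)=\sum_{j=1}^d\Big(-(x_j-\kappa)^2+\frac K\omega\cos\big(2\pi\omega(x_j-\kappa)\big)\Big).
\]
This function is analytic, and its gradient on $\Gamma$ is bounded uniformly in $\omega$. Its unique global maximizer is $x^*=(\kappa,\dots,\kappa)$. It satisfies the hypothesis of \cite[Theorem 2.5]{CCGYZ} with basin radius $1/(2\omega)$, and the proof of that theorem uses a boost of order $\omega$.

\begin{Thm}[\textbf{The Boost Has Optimal Order}]\label{thm-boost}
There are $K,c_0>0$, depending only on $\delta$, such that the following hold for $f_\omega$ under either rule.
\begin{itemize}
\item[(a)] If $n_0\ge16\omega$, every run with $\|x_{n_0}-x^*\|_\infty<1/(2\omega)$ converges to $x^*$.
\item[(b)] If $n_0\le c_0\omega$, then for any $m$ starting points in $\Gamma$, with probability at least $1-8dm\,e^{-c_0\omega}$, all $m$ runs satisfy $\|x_n-x^*\|_\infty\ge\kappa/2$ for all $n\ge\omega$.
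\end{itemize}
\end{Thm}

In fixed dimension, a grid of $O(\omega^d)$ starts therefore suffices in case (a). In case (b), at least $e^{c_0\omega}/(16d)$ starts are needed for some run to converge to $x^*$ with probability $1/2$. This is so even if every run starts at $x^*$.

\subsection{Typical Continuous Functions}

\begin{Thm}[\textbf{Generic Failure}]\label{thm-generic}
Let $\Gamma=[-1,1]^d$. There is a dense $G_\delta$ set of $f\in C([-4,4]^d)$, in the uniform norm, with the following property. For every $n_0$ and every starting point in $[-3,3]^d$, the difference rule almost surely gives
\[
\liminf_{n\to\infty}\|x_n\|_\infty=0\qquad\text{and}\qquad\liminf_{n\to\infty}f(x_n)<\max_\Gamma f.
\]
\end{Thm}

\section{Conclusion}\label{sec-end}

The Strategic Law of Large Numbers holds for every continuous objective. The finite-difference sign strategy does not share this generality: an arbitrarily small perturbation with any prescribed non-Lipschitz modulus can send its iterates to the center of the box. On a smooth objective with one steep ripple, the same effect makes a boost of the order of the frequency necessary for efficient multi-start.

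Our center laws use cosine ripples along the coordinate axes and uniform arm noise. They do not cover rotated ripples, or ripples whose slope is comparable to that of the trend. The constants are not optimized, and we make no quantitative claim about the finite runs reported in \cite{CCGYZ}.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Lemmas and Proofs}

The substitution $x_j\mapsto(x_j-c_j)/r_j$ reduces \eqref{smco} to the case $\Gamma=[-1,1]^d$. In coordinate $j$ it multiplies the frequencies of $W$ by $r_j$ and changes the phases. This preserves $B$-separation, as does absorbing $\varepsilon$ into the $a_k$. We make these reductions, fix one coordinate, and drop the index $j$. Thus
\begin{equation}\label{rec}
x_n=x_{n-1}+\frac{s_n+\xi_n-x_{n-1}}n,\qquad S_n:=nx_n=S_{n-1}+s_n+\xi_n.
\end{equation}
Let $\cF_n$ be generated by the noise in all coordinates up to time $n$. Then $s_n$ is $\cF_{n-1}$-measurable, and $\xi_n$ is independent of $\cF_{n-1}$. The other coordinates enter \eqref{rec} only through $s_n$. The interval $[-3,3]$ is invariant, and $|x_n|\le2+n_0|x_{n_0}|/n$. Throughout, $\kappa=(1-\delta)/2$.

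We use two standard facts.
\begin{itemize}
\item[(U)] The uniform law on an interval of length $2\delta t$, reduced modulo $1$, has a density within $1/(2\delta t)$ of $1$.
\item[(A)] (Azuma--Hoeffding.) If a martingale $M$ starts at $0$ and its increments are bounded by constants $d_i$, then $P(\max_n|M_n|>u)\le2\exp(-u^2/(2\sum_id_i^2))$.
\end{itemize}

Let $q$ be the $1$-periodic function equal to $-1$ on $[0,\frac12)$ and to $1$ on $[\frac12,1)$. Then $q(\psi+\frac12)=-q(\psi)$, and $q(\psi)=-\sgn\sin2\pi\psi$ wherever the sine is nonzero. For bounded measurable $h$ on $\R/\mathbb Z$, with supremum norm $\|h\|$, define
\[
P_{x,t}h(\psi)=E\,h\big(\psi+t(q(\psi)-x+\xi)\big),\qquad\xi\sim U[-\delta,\delta].
\]
Comparing uniform densities in $L^1$ gives the operator norm bounds
\begin{equation}\label{TV}
\|P_{x,t}-P_{x',t}\|\le\frac{|x-x'|}{\delta},\qquad
\|P_{x,t}-P_{x,t'}\|\le\frac{10\,|t-t'|}{\delta t},
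\end{equation}
the first for all real $x,x'$ and the second for $|x|\le3$.

\begin{Lem}\label{lem-poisson}
Fix $T\ge1$. There are $C=C(\delta,T)$ and bounded functions $u_t$, $t\ge1/T$, such that
\[
u_t-P_{0,t}u_t=q,\qquad\|u_t-q\|\le C/t,\qquad\|u_t-u_{t'}\|\le C|t-t'|/t.
\]
\end{Lem}

\pf{Lemma \ref{lem-poisson}}
We first prove a minorization that is uniform in $t\ge1/T$. Put $w=\delta t$ and $J=\lceil T/\delta\rceil\ge1/w$. The chain with kernel $P=P_{0,t}$ is
\[
\psi_{i+1}=\psi_i+\vartheta q(\psi_i)+\zeta_{i+1}\pmod 1,
\]
where $\vartheta\equiv t\pmod1$, $|\vartheta|\le\frac12$, and the $\zeta_i$ are independent and uniform on $[-w,w]$. Replacing $\psi$ by $\psi+\frac12$ reverses the sign of $\vartheta$, so for the minorization we may assume $\vartheta\ge0$.

Let $v_i=\operatorname{dist}(\psi_i,\mathbb Z)$. Since $\psi_i\equiv-q(\psi_i)v_i$, we have
\[
v_{i+1}=\operatorname{dist}(v_i-\vartheta+\zeta'_{i+1},\mathbb Z),
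\]
where the variables $\zeta'_{i+1}=-q(\psi_i)\zeta_{i+1}$ are again independent and uniform on $[-w,w]$. Without noise, this is the $1$-Lipschitz map $v\mapsto|v-\vartheta|$ of $[0,\frac12]$. It has an orbit $y_i$ that alternates between $0$ and $\vartheta$ and has $y_J=\vartheta$.

From any $v_0$, choose deterministic inputs $b_i\in[-w/2,w/2]$ whose path $\bar v_i$ satisfies
\[
|\bar v_{i+1}-y_{i+1}|\le(|\bar v_i-y_i|-w/2)^+.
\]
To do so, use the input to move $|\bar v_i-\vartheta|$ toward $y_{i+1}$. Since $Jw/2\ge\frac12$, we get $\bar v_J=\vartheta$. With probability $(2J)^{-J}$ we have $|\zeta_i'-b_i|\le w/(2J)$ for all $i\le J$, and then $|v_J-\vartheta|\le w/2$. In that case the conditional law of $\psi_{J+1}\equiv\pm(v_J-\vartheta)+\zeta_{J+1}$ dominates one half of the uniform law on $[-w/2,w/2]$ modulo $1$. Writing $\osc h=\sup h-\inf h$, we conclude that
\[
\osc(P^{J+1}h)\le\big(1-\tfrac12(2J)^{-J}\big)\osc h.
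\]

Call $h$ odd if $h(-\psi)=-h(\psi)$ almost everywhere. The function $q$ is odd, $P$ preserves oddness, and $\|h\|\le\osc h$ for odd $h$. Hence $\sum_{i\ge0}\|P^ih\|\le C\|h\|$ for odd $h$.

Set $u_t=\sum_{i\ge0}P_{0,t}^iq$, which is odd and solves the equation. By (U) and $\int_0^1 q=0$, we have $\|Pq\|\le1/(2\delta t)$, which gives the first bound. The second follows from \eqref{TV} and the identity
\[
u_t-u_{t'}=\sum_{i\ge0}P_{0,t}^i(P_{0,t}-P_{0,t'})u_{t'}.
\]
\done

The next lemma concerns the mean sign one step after a uniform phase. Its derivative in $x$ need not be small for large $t$, but it oscillates in $t$, and we use the resulting cancellation.

\begin{Lem}\label{lem-drift}
Let $V(x,t)=\int_0^1P_{x,t}q(\psi)\,d\psi$ and $G(x,\tau)=\int_0^\tau V(x,1/v)\,dv$. Then $V(0,t)=0$ and $|V(x,t)|\le1/(2\delta t)$. Moreover, $G$ is $C^1$ on $\R\times(0,\infty)$, and there is $C_G=C_G(\delta)$ such that
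\[
|\partial_xG(x,\tau)|\le C_G\tau^2\qquad\text{for }|x|\le\kappa.
\]
\end{Lem}

\pf{Lemma \ref{lem-drift}}
The bound on $V$ follows from (U). The function $\Lambda(y)=\int_0^1q(\psi)q(\psi+y)\,d\psi$ is continuous, even and $1$-periodic. It has mean zero and $|\Lambda|\le1$. Also $\int_{\{q=\pm1\}}q(\psi+y)\,d\psi=\pm\Lambda(y)/2$. Therefore
\[
V(x,t)=\frac1{4\delta}\left(\int_{1-x-\delta}^{1-x+\delta}\Lambda(ty)\,dy-\int_{1+x-\delta}^{1+x+\delta}\Lambda(ty)\,dy\right).
\]
So $V(0,t)=0$, and $\partial_xV$ is a sum of four terms $\pm\Lambda(tb)/(4\delta)$ with $b=1\pm x\pm\delta$. In particular $G$ is $C^1$. If $|x|\le\kappa$, then each $b\ge\kappa$, so $t\mapsto\Lambda(tb)$ has an antiderivative bounded by $1/\kappa$. Integration by parts in
\[
\partial_xG(x,\tau)=\int_{1/\tau}^\infty\partial_xV(x,t)\,t^{-2}\,dt
\]
gives the last claim.
\done

We now treat the stage in which one ripple decides the signs. Let $\nu(t)=\sin4\pi t$ for the difference rule and $\nu(t)=1$ for the gradient rule. We read $\min\{1,\eta/|\nu|\}$ as $1$ when $\nu=0$.

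\begin{Lem}\label{lem-window}
Fix $T\ge1$, and let $\omega^{-1/2}\le\gamma\le\frac12$. Put $t_n=\omega/n$ and $\phi_n=\omega x_n+\theta$, with $\theta\in\R$. Suppose that $n_0\le\gamma\omega$ and that $|x_n|\le3$ for $n\ge\gamma\omega$. Suppose also that there are deterministic $\eta_n\ge0$ such that, for $\gamma\omega<n\le T\omega$,
\begin{equation}\label{dominate}
s_n=-\sgn\big(\nu(t_n)\sin2\pi\phi_{n-1}\big)\quad\text{whenever}\quad|\nu(t_n)\sin2\pi\phi_{n-1}|>\eta_n,
\end{equation}
and
\begin{equation}\label{few}
\sum_{\gamma\omega<n\le T\omega}\min\{1,\eta_n/|\nu(t_n)|\}\le\gamma\omega.
\end{equation}
Then, with $C=C(\delta,T)$,
\[
P\Big(\max_{\gamma\omega\le n\le T\omega}|S_n|>C\omega\gamma\log(1/\gamma)\Big)\le8e^{-\gamma^2\omega}.
\]
\end{Lem}

\pf{Lemma \ref{lem-window}}
Constants depend only on $\delta$ and $T$. Put $\ell=\gamma\log(1/\gamma)$, $N=\lceil\gamma\omega\rceil+2$ and $M=\lfloor T\omega\rfloor$. The bound $|S_n|\le3n$ handles $n\le N$, so we consider $N<n\le M$. Note that $1/\gamma\le\gamma\omega$.

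\emph{Step 1: the drift of the partial sums.} Let $\sigma_n=\sgn\nu(t_n)$ and $\psi_n=\phi_n+(1-\sigma_{n+1})/4$. The sign prescribed in \eqref{dominate} is $\sigma_nq(\phi_{n-1})=q(\psi_{n-1})$. Call step $n$ \emph{regular} if $s_n=q(\psi_{n-1})$ and $\sigma_{n+1}=\sigma_n$. This event is in $\cF_{n-1}$, and on it the conditional law of $\psi_n$ modulo $1$ is $P_{x_{n-1},t_n}(\psi_{n-1},\cdot)$.

Write $u_n=u_{t_n}$ and $R_n(x,\cdot)=(P_{x,t_n}-P_{0,t_n})u_n$. On a regular step, Lemma \ref{lem-poisson} gives
\begin{equation}\label{decomp}
s_n=\big[u_n(\psi_{n-1})-u_n(\psi_n)\big]+\big[u_n(\psi_n)-E(u_n(\psi_n)\mid\cF_{n-1})\big]+R_n(x_{n-1},\psi_{n-1}).
\end{equation}
On any other step, \eqref{decomp} holds up to $O(1)$.

By \eqref{TV}, replacing $x_{n-1}$ by $x_{n-2}$ in $R_n$ costs $O(1/n)$. By \eqref{TV}, $\|u_n-q\|\le C/t_n$ and $V(0,t_n)=0$, we also have
\[
\|R_n(x,\cdot)\|\le C|x|,\qquad\int_0^1R_n(x,\psi)\,d\psi=V(x,t_n)+O(|x|/t_n).
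\]
Given $\cF_{n-2}$, the phase $\psi_{n-1}$ has density $1+O(1/t_n)$ by (U). Hence
\[
E\big[R_n(x_{n-2},\psi_{n-1})\mid\cF_{n-2}\big]=V(x_{n-2},t_n)+\epsilon_n,\qquad|\epsilon_n|\le C|x_{n-2}|/t_n.
\]
The set $\{\psi\in[0,1):|\sin2\pi\psi|\le y\}$ has measure at most $y$. So the same density bound and \eqref{dominate} give
\[
P\big(s_n\ne q(\psi_{n-1})\mid\cF_{n-2}\big)\le C\min\{1,\eta_n/|\nu(t_n)|\}.
\]

Apply (A) to four martingales. The increments of the first two are $\xi_n$ and the second bracket in \eqref{decomp}. The increments of the other two are $R_n(x_{n-2},\psi_{n-1})$ and the indicator of $\{s_n\ne q(\psi_{n-1})\}$, each centered given $\cF_{n-2}$. Each martingale has at most $T\omega$ bounded increments. With probability at least $1-8e^{-\gamma^2\omega}$, all four stay within $C\gamma\omega$ of zero. We work on this event.

The sequence $\sigma_n$ changes at most $C/\gamma$ times, since $t_n<1/\gamma$. With \eqref{few}, this leaves at most $C\gamma\omega$ irregular steps. As $\|u_{n+1}-u_n\|\le C/n$, the first brackets in \eqref{decomp} telescope to $O(1+\sum_{N<n\le M}1/n)=O(\gamma\omega)$. Summing in \eqref{rec}, we obtain
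\begin{equation}\label{sumdrift}
\Big|S_n-S_N-\sum_{N<i\le n}\big(V(x_{i-2},t_i)+\epsilon_i\big)\Big|\le C\gamma\omega,\qquad N\le n\le M.
\end{equation}

\emph{Step 2: a perturbed differential equation.} Let $\tau_0=N/\omega\in[\gamma,4\gamma]$. Define a continuous piecewise linear function $z$ on $[\tau_0,M/\omega]$ by $z(\tau_0)=S_N/\omega$ and
\[
z'(\tau)=V(x_{i-2},t_i)+\epsilon_i\qquad\text{for }i-1<\omega\tau<i.
\]
By \eqref{sumdrift}, it suffices to prove $|z|\le C\ell$. Both $z'$ and the increments of $S$ are bounded, so for $i-1<\omega\tau<i$ we have
\[
|x_{i-2}-z(\tau)/\tau|\le C\gamma/\tau,\qquad|t_i-1/\tau|/t_i\le1/(\omega\tau)\le\gamma/\tau.
\]
The bounds \eqref{TV} also apply to $V$. Therefore, outside a finite set of times,
\begin{equation}\label{ode}
z'=V(z/\tau,1/\tau)+\Delta(\tau),\qquad|\Delta|\le C\big(|z|+\gamma/\tau\big).
\end{equation}
Note that $\int_{\tau_0}^T(\gamma/\tau)\,d\tau\le C\ell$ and $|z(\tau_0)|\le12\gamma$.

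\emph{Step 3: stability.} Using $|V(z/\tau,1/\tau)|\le C\tau$ in \eqref{ode}, Gronwall's inequality gives
\[
|z(\tau)|\le C_1(\ell+\tau^2),
\]
where we may take $C_1\ge12$. Put
\[
\tau_1=\frac{2C_1\ell}\kappa\ge\tau_0,\qquad\tau_2=\min\Big\{\frac\kappa{2C_1},\frac1{2C_G}\Big\}.
\]
If $\tau_1\ge\tau_2$, then $\ell$ is bounded below and we are done. Otherwise $|z|\le C\ell$ for $\tau\le\tau_1$, and $|z/\tau|\le\kappa$ for $\tau_1\le\tau\le\tau_2$.

On the latter interval set $y=z-G(z/\tau,\tau)$. Since $G(0,\tau)=0$, Lemma \ref{lem-drift} gives $|y-z|\le C_G\tau|z|\le|z|/2$. The term $V$ cancels on differentiating:
\[
y'=\Delta-\partial_xG(z/\tau,\tau)\,\frac{z'-z/\tau}{\tau}.
\]
Since $|V(x,t)|\le|x|/\delta$, we have $|z'|\le|z|/(\delta\tau)+|\Delta|$. Together with $|\partial_xG|\le C_G\tau^2$, this yields $|y'|\le C(|y|+\gamma/\tau)$. Gronwall's inequality gives $|z|\le2|y|\le C\ell$ on $[\tau_1,\tau_2]$.

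Finally, $\tau_2$ is a positive constant, so for $\tau\ge\tau_2$ the bound on $z'$ reads $|z'|\le C(|z|+\gamma)$. One more application of Gronwall's inequality finishes the proof.
\done

The last lemma is used to verify \eqref{few}.

\begin{Lem}\label{lem-count}
There is an absolute constant $C$ such that, for $\omega>0$, $\eta\ge0$, $T\ge1$ and $t\ge1/T$,
\[
\sum_{n:\ t\le\omega/n\le2t}\min\{1,\eta/|\nu(\omega/n)|\}\le C\Big(\sqrt{T\eta}\,\frac\omega t+t+1\Big).
\]
\end{Lem}

\pf{Lemma \ref{lem-count}}
As a function of real $n$, the summand takes values in $[0,1]$ and has $O(t+1)$ intervals of monotonicity. So the sum exceeds the corresponding integral by at most $C(t+1)$. Since $\min\{1,y\}\le\sqrt y$, that integral is at most
\[
\omega t^{-2}\sqrt\eta\int_t^{2t}|\nu(v)|^{-1/2}\,dv.
\]
The integral in this expression is at most $C\max\{t,\sqrt t\}\le Ct\sqrt T$.
\done

\pf{Theorem \ref{thm-center}}
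We will choose $T\ge16$ large, then $\gamma\le1/T$ small, then $B>T^2$ large, all in terms of $\beta$ and $\delta$. The assertions below hold for all sufficiently large $k$. By \eqref{sep}, $\omega_{k+1}\ge B\omega_k$ eventually.

At the times considered, all coordinates of the iterate lie in $[-3,3]$. Let $L$ be a Lipschitz constant of $F$ on $[-4,4]^d$, and put $\phi_n^k=\omega_kx_n+\theta_k$. The finite difference that determines $s_n$ is $D_{0,n}+\sum_{k\ge1}D_{k,n}$, where
\[
|D_{0,n}|\le\frac{4L}n,\qquad D_{k,n}=-2a_k\sin(4\pi\omega_k/n)\sin(2\pi\phi^k_{n-1}).
\]
We have $|D_{l,n}|\le\min\{8\pi\lambda_l/n,\,2a_l\}$ for $l\ge1$. For large $k$, we also have $4L\le\lambda_{k-1}$ and $\sum_{l<k}\lambda_l\le2\lambda_{k-1}$. Hence
\begin{equation}\label{tails}
\sum_{0\le l<k}|D_{l,n}|\le\frac{60\lambda_k}{Bn},\qquad\sum_{l>k}|D_{l,n}|\le4a_{k+1}.
\end{equation}

\emph{Step 1: the window $\omega_k/T\le n\le T\omega_k$.} By \eqref{tails}, condition \eqref{dominate} holds for $\omega=\omega_k$ with
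\[
\eta_n=\eta:=\frac{30}{\gamma B}+\frac2{(\log B)^3}.
\]
Apply Lemma \ref{lem-count} on dyadic blocks covering $[1/T,1/\gamma]$. The sum in \eqref{few} is at most $C_T(\sqrt\eta\,\omega_k+1/\gamma)$. This is at most $\gamma\omega_k$ if $B$ is large in terms of $T$ and $\gamma$, and $k$ is large.

Choose $\gamma$ so that $C(\delta,T)\gamma\log(1/\gamma)\le T^{-2}$, with the constant of Lemma \ref{lem-window}. That lemma and Borel--Cantelli show that almost surely, for all large $k$,
\begin{equation}\label{inwindow}
|x_n|\le1/T\qquad\text{for }\omega_k/T\le n\le T\omega_k.
\end{equation}

\emph{Step 2: signs in the gap $T\omega_k<i<\omega_{k+1}/T$.} From now on constants depend only on $\delta$. We bound the signs from above on the descending slopes of ripple $k$, which any sustained upward motion must cross. Fix a smooth $1$-periodic $\chi\ge0$ with mean one, supported where $\sin2\pi\phi\ge\frac12$.

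Suppose $\chi(\phi^k_{i-1})>0$. Since $\sin4\pi t\ge8t$ for $0\le t\le1/16$, we have $D_{k,i}\le-8\lambda_k/i$. By \eqref{tails},
\begin{equation}\label{downhill}
\sum_{0\le l\le k}D_{l,i}\le-4\lambda_k/i.
\end{equation}
Let $i_*=\lambda_k/(2a_{k+1})=\omega_{k+1}/(2\rho_{k+1})$. If $i\le i_*$, the right side of \eqref{downhill} is at most $-8a_{k+1}$, and so $s_i=-1$. If $i>i_*$, then $s_i=-1$ whenever $D_{k+1,i}<-4a_{k+2}$.

Put $t_i=\omega_{k+1}/i$ and $\eta'=2(\log\rho_{k+1})^{-3}\ge2a_{k+2}/a_{k+1}$. Define $g_i=0$ for $i\le i_*$, and otherwise
\[
g_i=\sgn(\sin4\pi t_i)\,q(\phi^{k+1}_{i-1})+2\,I\big\{|\sin(4\pi t_i)\sin(2\pi\phi^{k+1}_{i-1})|\le\eta'\big\}.
\]
For $i>i_*$, either $g_i\ge1$, or $g_i=-1$ and $D_{k+1,i}<-4a_{k+2}$. Thus, throughout the gap,
\begin{equation}\label{compare}
\chi(\phi^k_{i-1})s_i\le\chi(\phi^k_{i-1})g_i\le\chi(\phi^k_{i-2})g_i+C\omega_k/i.
\end{equation}

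For $i>i_*$ in the gap, we have $T<t_i<2\rho_{k+1}$, and (U) gives
\[
E[g_i\mid\cF_{i-2}]\le p_i:=C\big(1/t_i+\min\{1,\eta'/|\sin4\pi t_i|\}\big).
\]
Put $p_i=0$ for $i\le i_*$. Use $1/i=t_i/\omega_{k+1}$, and apply Lemma \ref{lem-count}, with its parameter $T$ equal to $1$, on $O(\log\rho_{k+1})$ dyadic blocks. Summing over the gap gives, for large $k$,
\begin{equation}\label{gapsum}
\sum_i\frac{p_i}i\le C\Big(\frac1T+\sqrt{\eta'}\log\rho_{k+1}+\frac{\rho_{k+1}^2}{\omega_{k+1}}\Big)\le C\Big(\frac1T+\frac1{\sqrt{\log B}}\Big).
\end{equation}

\emph{Step 3: displacement in the gap.} Let $M=\lfloor T\omega_k\rfloor$. Consider the two martingales, indexed by the gap, with increments
\[
\frac{\chi(\phi^k_{i-1})\xi_i}i\qquad\text{and}\qquad\frac{\chi(\phi^k_{i-2})\big(g_i-E[g_i\mid\cF_{i-2}]\big)}i.
\]
By (A), both stay within $1/T$ of zero, except with probability $4\exp(-M/(CT^2))$. These probabilities are summable in $k$. So almost surely the bound holds for all large $k$.

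Let $\Psi(x)=\int_0^x\chi(\omega_ky+\theta_k)\,dy$. Then $|\Psi(x)-x|\le1/\omega_k$ and $|\Psi''|\le C\omega_k$. Take $n$ in the gap with $x_n>0$, and let $l\ge M$ be the least index such that $x_l,\dots,x_n$ are all positive. Then $x_l\le|x_M|+5/M$. Apply Taylor's formula to $\Psi$ along \eqref{rec}, and discard the nonpositive terms $-\chi(\phi^k_{i-1})x_{i-1}/i$. This gives
\[
x_n-x_l\le\frac2{\omega_k}+\sum_{l<i\le n}\frac{\chi(\phi^k_{i-1})(s_i+\xi_i)}i+C\sum_{i>M}\frac{\omega_k}{i^2}.
\]
The last sum is at most $2/T$. By \eqref{inwindow}, \eqref{compare}, \eqref{gapsum} and the martingale bounds,
\[
x_n\le C\big(T^{-1}+(\log B)^{-1/2}\big).
\]
The argument did not use the convention for $\sgn0$, so it also applies to $-x_n$, with the objective reflected.

The windows and gaps cover all large times. Thus, almost surely,
\[
\limsup_{n\to\infty}|x_n|\le C\big(T^{-1}+(\log B)^{-1/2}\big),\qquad C=C(\delta).
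\]
Taking $T$ and then $B$ large makes this at most $\beta$, in each of the $d$ coordinates. If $\rho_k\to\infty$, a $100$-separated series is $B$-separated for every $B$, which gives the last assertion.
\done

\pf{Theorem \ref{thm-track}}
In the fixed coordinate put $Y_n=n(x_n-x^*)$. Its increment $s_n+\xi_n-x^*$ has absolute value at most $2$, and is zero or has the sign of $s_n$. The sequence $K_n=2+n^2\varpi(4/n)/(4\mu)$ is nondecreasing.

Suppose $Y_{n-1}>K_n$. Then $x_{n-1}-x^*>K_n/n\ge2/n$, so both evaluation points lie to the right of $x^*$. The finite difference of $F$ is therefore at most
\[
-\frac{4\mu}n(x_{n-1}-x^*)<-\varpi(4/n).
\]
Hence $s_n=-1$ and $Y_n\le Y_{n-1}$. If instead $Y_{n-1}\le K_n$, then $Y_n\le K_n+2$. By induction and symmetry, $|Y_n|\le\max\{|Y_{n_0}|,K_n+2\}$. Divide by $n$.
\done

\pf{Theorem \ref{thm-threshold}}
Assume (a). Choose $\omega_k$ recursively, so large that
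\[
\omega_k\ge k^3,\qquad\omega_{k+1}\ge(k+1)^4\omega_k,\qquad2\pi k!\le2^{-k}\omega_k\varpi(1/\omega_k).
\]
Let $a_k=k!/\omega_k$ and $\theta_k=0$. Then $\rho_k=k$ and $a_{k+1}/a_k\le(k+1)^{-3}$, so the last assertion of Theorem \ref{thm-center} applies to $W$. Over a distance $h$, the $k$th term of $W$ changes by at most
\[
2\pi k!\min\{1/\omega_k,h\}\le2^{-k}\varpi(1/\omega_k)\min\{1,h\omega_k\}\le2^{-k}\varpi(h).
\]
Thus $W$ has modulus $\varpi$, and (b) holds.

If (a) fails, then $\varpi(h)\le Ah$ for some $A$ and all $h$. Take $\Gamma=[-1,1]^d$, $x^*=(\kappa,\dots,\kappa)$ and $F(x)=-\|x-x^*\|_2^2/2$. For any $W$ with modulus $\varpi$, Theorem \ref{thm-track} gives $\limsup_n\|x_n-x^*\|_\infty\le\varepsilon A$. When $\varepsilon A<\kappa$, this rules out $x_n\to0$.
\done

\pf{Theorem \ref{thm-smooth}}
Use the notation of Lemma \ref{lem-window} with $T=16$. The finite difference equals $-2a\sin(4\pi t_n)\sin2\pi\phi_{n-1}$ up to an error of at most $4L/n$. The partial derivative equals $-2\pi a\omega\sin2\pi\phi_{n-1}$ up to an error of at most $L$. Since $t_n\ge1/16$, condition \eqref{dominate} holds for both rules with $\eta_n=3Lt_n/(a\omega)$.

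Apply Lemma \ref{lem-count} on the blocks $[t,2t]$ with $t=2^i/16\le1/\gamma$, $i\ge0$. The sum in \eqref{few} is at most
\[
C\sum_t\Big(\sqrt{\frac L{a\omega}}\,\frac\omega{\sqrt t}+t+1\Big)\le C'\Big(\omega\sqrt{\frac L{a\omega}}+\frac1\gamma\Big).
\]
This is at most $\gamma\omega$ if the constant in \eqref{gamma} is large enough. So, except with probability $8e^{-\gamma^2\omega}$, we have $|x_n|\le C\gamma\log(1/\gamma)$ for $\omega\le n\le M:=\lfloor16\omega\rfloor$.

For $n>M$ we have $t_n<1/16$. Also $a\omega\ge L$ by \eqref{gamma}. Hence both rules give $s_n=-1$ whenever $\sin2\pi\phi_{n-1}\ge\frac12$. The set of such positions contains an interval $I$ of length $1/(3\omega)$ inside $[|x_M|,|x_M|+2/\omega]$. From any point of $I$ the iterate moves left, because $\delta<1$. Every step has length at most $5/n<1/(3\omega)$, so the iterate never passes the right end of $I$.

By symmetry, $|x_n|\le|x_M|+2/\omega$ for all $n>M$. A union bound over the coordinates completes the proof.
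\done

\pf{Theorem \ref{thm-boost}}
For (a), let $n>16\omega$ and $0<|x_{n-1}-\kappa|<1/(2\omega)$. Under either rule, the contributions of the quadratic and the cosine both have the sign of $\kappa-x_{n-1}$. So the increment of $Y_n=n(x_n-\kappa)$ points toward zero. Since every increment has size at most $2$, we get $|Y_n|\le\max\{|Y_{n-1}|,2\}$, and this also holds if $x_{n-1}=\kappa$. By induction,
\[
|x_n-\kappa|\le\frac{\max\{|Y_{n_0}|,2\}}n<\frac1{2\omega}\qquad\text{for all }n\ge n_0.
\]

For (b), apply Theorem \ref{thm-smooth} with $L=9$ and $a=K/\omega$, and let $C$ be its constant. Choose $\gamma\le\frac12$ with $C\gamma\log(1/\gamma)\le\kappa/2$. Set $K=9C^2/\gamma^2$ and $c_0=\gamma^2/C^2$. Then $1\le n_0\le c_0\omega$ implies \eqref{gamma}. Each run therefore satisfies $\sup_{n\ge\omega}\|x_n\|_\infty\le\kappa/2$, except with probability $8de^{-c_0\omega}$. Take a union bound over the runs.
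\done

\pf{Theorem \ref{thm-generic}}
Fix an integer $i\ge1$. Choose $\gamma\le\frac12$ with $C(\delta,1)\gamma\log(1/\gamma)\le1/i$, using the constant of Lemma \ref{lem-window}. Let $F$ be $L$-Lipschitz and $a>0$. If $f$ lies in the open ball of radius $a\eta$ around $F+a\sum_j\cos2\pi\omega x_j$, then \eqref{dominate} holds with
\[
\eta_n=\eta+\frac{2L}{a\omega\gamma}.
\]
By Lemma \ref{lem-count}, condition \eqref{few} holds with $T=1$ if $\eta>0$ is small and the integer $\omega$ is large. Enlarge $\omega$ so that $\gamma\omega\ge i$, $\gamma^2\omega\ge1$ and $8de^{-\gamma^2\omega}\le2^{-i}$. For every $f$ in the ball, every $n_0\le i$ and every start in $[-3,3]^d$, Lemma \ref{lem-window} then gives
\[
P(\|x_\omega\|_\infty>1/i)\le2^{-i}.
\]

Let $U_i$ be the union of these balls over all Lipschitz $F$ and all $a>0$. It is open. It is dense because Lipschitz functions are dense and $a$ can be arbitrarily small. The set $U_0=\{f:f(0)<\max_\Gamma f\}$ is also open and dense. By Baire's theorem, $\bigcap_{i\ge0}U_i$ is a dense $G_\delta$ set.

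For $f$ in this set and any fixed $n_0$ and start, Borel--Cantelli gives deterministic times $n_i\to\infty$ with $x_{n_i}\to0$ almost surely. Hence $\liminf_nf(x_n)\le f(0)<\max_\Gamma f$ almost surely.
\done

\end{document}
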